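# On the longest interval on which the Gauss-Seidel type iteration for the double-exponential Sinc-collocation method converges

Claude

*Autonomous unpublished manuscript*

## Abstract

The double-exponential Sinc-collocation method turns an initial value problem on $[a,b]$ into simultaneous equations at $2N+1$ sample points. Yamamoto and Tanaka recently gave a sufficient condition for a Gauss-Seidel type iteration for these equations to converge globally. With the step size $h=\log N/N$, their explicit bound admits values of $L(b-a)$ up to about $(\log N)/1.1$, where $L$ is the Lipschitz constant. For the same step size, we determine how far this range can be extended in the worst case over three classes of problems.

For problems that are Lipschitz in the infinity norm, the threshold is asymptotic to $\log N$, and we find it up to $o(1)$. Beyond it, the equations may have no solution. For dissipative problems that are Lipschitz in the Euclidean norm, it is asymptotic to an explicit multiple of $\sqrt{N\log\log N}/\log N$. For convex gradient flows, it is asymptotic to $2\pi N/\log^2N$, and the forced heat equation attains it. No stationary explicit sweep for the same equations improves the first threshold, or improves the other two by more than a factor $O(\log N)$.

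## 1 Introduction

Our subject is the initial value problem

$$
\frac{dx}{dt}=f(t,x)\quad(a\le t\le b),\qquad x(a)=x_a\in\mathbb R^n. \tag{1}
$$

Sinc methods solve (1) with very high accuracy when the data are suitably analytic. Stenger [1] used the single-exponential transformation, and Nurmuhammad et al. [2] used the double-exponential (DE) transformation. For linear problems, Okayama [3] proved that the DE versions converge almost exponentially.

These methods couple the unknowns at all sample points. Liu and Wu [4] treat the resulting systems by preconditioned Krylov methods. Ogata [5], working with the IMT-DE formula, proposed a Gauss-Seidel type iteration that needs only evaluations of $f$.

The closest work to ours is the analysis of this iteration by Yamamoto and Tanaka [6]. Let $L$ be the Lipschitz constant of $f$ in the infinity norm, and put $\kappa=L(b-a)$. For the DE Sinc-collocation method with $2N+1$ points and step size $h$, they bound the convergence factor by

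$$
e^{1.1\kappa(1+h)}\beta,\qquad \beta=\kappa h\left\{\frac\pi8+\frac{1+\log 2N}{4\pi}\right\}. \tag{2}
$$

With their choice $h=\log N/N$, this guarantees convergence up to $\kappa=(1/1.1+o(1))\log N$. Thus the guarantee requires exponentially many sample points as the interval grows.

We ask whether this restriction is necessary. The following table gives the largest admissible $\kappa$ for $h=\log N/N$, up to factors $1+o(1)$. The constant $J\simeq0.90$ and the classes are defined in Section 2.

| Class | Threshold of the Gauss-Seidel type iteration | Upper bound for every explicit sweep |
|---|---|---|
| (L) Lipschitz | $\log N$ | $\log N$ |
| (D) Lipschitz and dissipative | $\sqrt{8N\log\log N/J}\,/\log N$ | $(8/\pi)\sqrt{N/J}$ |
| (C) cocoercive, including convex gradient flows | $2\pi N/\log^2N$ | $8N/(\pi\log N)$ |

Under the hypotheses of [6], the range given by (2) can therefore be enlarged asymptotically by ten percent and no more. Dissipativity enlarges it exponentially, up to a new barrier.

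These are worst-case results. The counterexamples for (L), for (D) and for general sweeps have coefficients that vary on the scale of the grid. The counterexample to the Gauss-Seidel type iteration in (C) has a constant coefficient.

Section 2 fixes the setting. Section 3 derives the thresholds, apart from one spectral lemma that is proved in Section 4. Section 5 applies the results to two examples, and Section 6 concludes.

We write $\operatorname{spr}$ for the spectral radius and $\mathrm i$ for the imaginary unit. Absolute values and inequalities for matrices and vectors are taken entry by entry. Asymptotic notation refers to $N\to\infty$ and is uniform in the indices. For a function $v(s)$ we write $v_j=v(jh)$, and for a sequence we write $(\Delta v)_j=v_j-v_{j-1}$.

## 2 The DE Sinc-collocation method and its iterative solution

### 2.1 The collocation equations

Indices run from $-N$ to $N$. Unless stated otherwise, $h=\log N/N$. We put $\Lambda=\log(1/h)$, so that $\Lambda\sim\log N$. Let

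$$
\varphi(s)=\frac{b-a}2\tanh\Big(\frac\pi2\sinh s\Big)+\frac{b+a}2,\qquad
\alpha(s)=\frac{\cosh s}{\cosh^2(\frac\pi2\sinh s)},\qquad J=\int_{\mathbb R}\alpha^2\,ds .
$$

The function $\alpha$ is even and decreases on $[0,\infty)$ from $\alpha(0)=1$ [6, Lemma 6]. It decays double exponentially, as do its derivatives. Put

$$
t_j=\varphi(jh),\qquad \omega_j=h\varphi'(jh),\qquad \ell_j=L\omega_j=\ell_0\alpha_j,\qquad \ell_0=\frac{\pi\kappa h}4,
$$

and define

$$
T_{ij}=\frac12+\frac1\pi\operatorname{Si}(\pi(i-j)),\qquad \Omega=\operatorname{diag}(\omega_j),\qquad \mathcal L=L\Omega,\qquad W=T\Omega .
$$

Han and Xu [7] proved that every eigenvalue of $T$ has positive real part. We need only the consequence that $W$ is nonsingular.

These matrices act in the obvious way on lists $X=(x_j)$ of vectors in $\mathbb R^n$. With $X_a=(x_a,\dots,x_a)$ and $f(X)=(f(t_j,x_j))$, the collocation equations are

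$$
X=X_a+Wf(X). \tag{3}
$$

### 2.2 Explicit sweeps and convergence thresholds

Let $Q$ be a real strictly lower triangular matrix. An *explicit sweep* is the stationary iteration

$$
X^{(\nu+1)}=X_a+Q\Omega f(X^{(\nu+1)})+(T-Q)\Omega f(X^{(\nu)}),\qquad X^{(0)}=X_a. \tag{4}
$$

If $f$ is continuous and (4) converges, the limit solves (3). Let $U$ be the upper triangular part of $T$, including the diagonal. The Gauss-Seidel type iteration is the case $Q=T-U$.

We consider three classes of continuous functions $f:[a,b]\times\mathbb R^n\to\mathbb R^n$, with $n$ arbitrary. Writing $\delta x=x-x'$ and $\delta f=f(t,x)-f(t,x')$, we require the following for all $t,x,x'$:

- **(L)** $\|\delta f\|_\infty\le L\|\delta x\|_\infty$.
- **(D)** $\|\delta f\|_2\le L\|\delta x\|_2$ and $\langle\delta f,\delta x\rangle\le0$.
- **(C)** $\langle\delta f,\delta x\rangle\le-\|\delta f\|_2^2/L$.

Class (C) is contained in (D). By the Baillon-Haddad theorem [8], it contains $f=-\nabla_xV$ whenever $V$ is convex in $x$ and its gradient is $L$-Lipschitz in the Euclidean norm.

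Let $\kappa_{\rm L}$, $\kappa_{\rm D}$ and $\kappa_{\rm C}$ be the suprema of those $\kappa$ for which the Gauss-Seidel type iteration converges for every $x_a$ and every $f$ in the respective class. Rescaling time shows that they depend only on $N$. Since the classes grow with $L$, convergence holds throughout a class below its threshold and fails for some member above it.

## 3 Thresholds for global convergence

We first record the structure of $T$. Let $K$ have entries $1$ below the diagonal, $1/2$ on it and $0$ above it. Let $P=\operatorname{diag}((-1)^j)$. The following lemma is proved in the Appendix.

**Lemma 1.**

(i) *For $j\ge i$ we have $U_{ij}=(-1)^{j-i}\gamma_{j-i}$, where $(\gamma_d)$ is positive, decreasing and convex, and $\gamma_0=1/2$. For $d\ge1$,*

$$
\frac1{13d}\le\frac1{\pi^2d}-\frac2{\pi^4d^3}\le\gamma_d\le\frac1{\pi^2d},\qquad \gamma_d-\gamma_{d+1}\le\frac1{\pi^2d^2}.
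$$

(ii) *We have $T-U=K-U^\top$, and $K+K^\top$ is positive semidefinite.*

(iii) *If a vector $u$ is extended by zero to $\mathbb Z$, then $\|KPu\|_\infty$ and $\|K^\top Pu\|_\infty$ are at most $\frac12\|\Delta^2u\|_1$.*

In particular,

$$
\sum_{d=0}^m\gamma_d=\frac{\log m}{\pi^2}+O(1),\qquad
\|U\|_p\le\bar\gamma:=\frac12+\frac{1+\log2N}{\pi^2}\quad(p=1,2,\infty). \tag{5}
$$

Note that $\beta=\ell_0\bar\gamma$. We will also use the matrix

$$
\Gamma=|U|+|U|^\top=P(U+U^\top)P,
$$

which has diagonal entries $1$ and off-diagonal entries $\gamma_{|i-j|}$.

Put $\delta^{(\nu)}=X^{(\nu+1)}-X^{(\nu)}$ and $\eta^{(\nu)}=\Omega\{f(X^{(\nu+1)})-f(X^{(\nu)})\}$. For $\nu\ge1$, (4) gives

$$
\delta^{(\nu)}=Q\eta^{(\nu)}+(T-Q)\eta^{(\nu-1)}. \tag{6}
$$

For the Gauss-Seidel type iteration, this reads

$$
\delta^{(\nu)}=(K-U^\top)\eta^{(\nu)}+U\eta^{(\nu-1)}. \tag{7}
$$

Our tool for proving convergence is a weighted form of the comparison argument in [6].

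**Lemma 2.** *Let $Z^{(\nu)}$ be the vector of norms $\|\delta_j^{(\nu)}\|$. Suppose that $Z^{(\nu)}\le B_1Z^{(\nu)}+B_2Z^{(\nu-1)}$ for $\nu\ge1$, where $B_1,B_2\ge0$. If $(B_1+B_2)v\le qv$ for some $v>0$ and $q<1$, then the iteration converges.*

*Proof.* The numbers $z_\nu=\max_jZ_j^{(\nu)}/v_j$ satisfy $z_\nu\le q\max(z_\nu,z_{\nu-1})$. Hence $z_\nu\le qz_{\nu-1}$, and $(X^{(\nu)})$ is a Cauchy sequence. ∎

To construct counterexamples, we prescribe the Jacobian separately at each sample point. This device is familiar from the stability theory of Runge-Kutta methods; see, for example, [9]. We identify $\mathbb C^n$ with $\mathbb R^{2n}$ when complex quantities occur.

**Lemma 3.** *Let $z\in\{-1,\mathrm i\}$, $\eta\ne0$ and $\delta=(Q+z(T-Q))\eta$. Suppose that $\eta_j=\omega_jA_j\delta_j$ for some matrices $A_j$. Then there is a continuous $f(t,x)=A(t)x+g(t)$, with $A(t)$ in the convex hull of the $A_j$, for which (4) with $x_a=0$ does not converge. If $z=-1$, the iterates are $0,\delta,0,\delta,\dots$.*

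*Proof.* Interpolate $A(t_j)=A_j$ piecewise linearly, and extend $A$ by constants to $[a,b]$. Since $W$ is nonsingular, we can choose $g$ so that $W(g(t_j))_j=z(T-Q)\eta$.

Then $X^{(1)}=\delta$ satisfies the first step of (4), and $\delta^{(\nu)}=z^{-\nu}\delta$ satisfies (6). These relations determine the iterates because $Q$ is strictly lower triangular. Finally, $\delta\ne0$ because $\eta\ne0$. ∎

The linear maps in each of our classes form a convex set. It therefore suffices to check membership for the $A_j$.

### 3.1 Lipschitz problems

The Perron-Frobenius theorem gives a necessary and sufficient condition. It is analogous to the criterion of Khammash and Pearson [10] for robust stability in $\ell^\infty$.

**Theorem 1.** *For any $N\ge1$ and $h>0$, the following are equivalent.*

(i) *$L\operatorname{spr}(|W|)<1$.*

(ii) *The Gauss-Seidel type iteration converges for every problem in* (L).

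(iii) *Equation (3) has a solution for every problem in* (L).

*If* (i) *fails, the iterates have period two for some bounded $f$ in* (L).

*Proof.* All entries of $L|W|=|T|\mathcal L$ are positive. Let $v>0$ be its Perron vector.

If (i) holds, take infinity norms in (7) and apply Lemma 2 with $B_1=|T-U|\mathcal L$ and $B_2=|U|\mathcal L$. This gives (ii), which implies (iii).

Suppose that (i) fails, so that $|T|\mathcal Lv\ge v$. For $z=\pm1$, put $T_z=T-U+zU$. Then $|T_z|=|T|$. Define $\eta_j\in\mathbb R^{2N+1}$ by

$$
(\eta_j)_k=\operatorname{sign}((T_z)_{kj})\,\ell_jv_j,
$$

and let $\delta=T_z\eta$. The $i$th component of $\delta_i$ is $(|T|\mathcal Lv)_i\ge v_i$. Hence $\|\eta_i\|_\infty\le\ell_i\|\delta_i\|_\infty$. There is therefore a matrix $A_i$, with one nonzero column, such that $\eta_i=\omega_iA_i\delta_i$ and $\|A_i\|_\infty\le L$.

For $z=1$, interpolate these matrices as in Lemma 3. The linear system (3) for $f=A(t)x+g(t)$ has the nonzero vector $\delta$ in its kernel. Since $W$ is nonsingular, some $g$ makes this system inconsistent. Thus (iii) fails.

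For $z=-1$, Lemma 3 gives period two. Replace $x$ in $A(t)x$ by its componentwise projection onto a cube containing $0$ and all $\delta_j$. This makes $f$ bounded, keeps it in (L) and leaves the iterates unchanged. ∎

Assumption 1 of [6] asks that $f$ be Lipschitz and bounded by $M$ for $\|x-x_a\|_\infty\le\rho$, with $M\|W\|_\infty\le\rho$. A bounded $f$ in (L) satisfies this for large $\rho$. So the last counterexample lies within the hypotheses of [6].

Next we evaluate condition (i).

**Lemma 4.** *Fix $c>0$, put $s_*=\log\log\Lambda$, and let $e^\kappa=2\pi^2cs_*/h$. For large $N$, we have $\operatorname{spr}(|T|\mathcal L)<1$ if $c<1$, and $\operatorname{spr}(|T|\mathcal L)\ge1$ if $c>1$.*

*Proof.* Here $\kappa\sim\Lambda$ and $\ell_0=O(h\Lambda)$. Let $\tau=1+\Lambda^{-2}$ if $c<1$, and $\tau=1-\Lambda^{-2}$ if $c>1$. For $-N\le i\le N+1$, put $v_i=\prod_{j<i}(1+\tau\ell_j)$.

Since $\varphi'$ is unimodal, $\sum_{j<i}\ell_j=L(t_i-a)+O(h\Lambda)$. Also $\sum_j\ell_j^2=O(h\Lambda^2)$. Hence

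$$
\sum_{j<i}\ell_jv_j=\frac{v_i-1}\tau,\qquad \log v_i=L(t_i-a)+o(1). \tag{8}
$$

For $j<i$, the entry $|T_{ij}|$ differs from $1$ by $\gamma_{i-j}$. Therefore

$$
(|T|\mathcal Lv)_i=\frac{v_i-1}\tau+O(h\Lambda^2)v_i+r_i,\qquad r_i=\sum_{j\ge i}\gamma_{j-i}\ell_jv_j. \tag{9}
$$

By (5) and (8), $r_i=O(h\Lambda^2e^\kappa)=O(\Lambda^3)$.

The transformation satisfies

$$
L(\varphi(-s)-a)=L(b-\varphi(s))=\frac{\kappa}{1+e^{\pi\sinh s}}. \tag{10}
$$

At $s=s_*$ this is $\Lambda^{1-\pi/2+o(1)}$, which tends to zero. At $s=s_*-1$ it is $\Lambda^{1-\pi/(2e)+o(1)}$, which eventually exceeds $2\Lambda^{1/3}$.

*Rows with $ih\ge1-s_*$.* Here $v_i\ge\exp(\Lambda^{1/3})$, so (9) gives

$$
(|T|\mathcal Lv)_i=\{1/\tau+o(\Lambda^{-2})\}v_i. \tag{11}
$$

*Rows with $ih<1-s_*$.* The terms of $r_i$ with $j<0$ total $O(h\Lambda^2e^{\kappa/2})=o(1)$. For $j\ge0$ we have $\gamma_{j-i}=O(h/s_*)$.

By (8) and (10), the weights $\ell_jv_j$ with $s_*-1\le jh\le s_*$ total $(1+o(1))e^\kappa$, and all other weights total $o(e^\kappa)$. In this range of $j$,

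$$
\gamma_{j-i}\le(1+o(1))\frac h{2\pi^2s_*},
$$

with asymptotic equality if $ih\ge-s_*$. Thus

$$
r_i\le c+o(1),\qquad\text{and}\qquad r_i=c+o(1)\ \text{ if } ih\ge-s_*. \tag{12}
$$

If $c<1$, then (9), (11) and (12) give $|T|\mathcal Lv<v$. This proves the first claim.

If $c>1$, obtain $\tilde v$ from $v$ by setting the entries with $ih<-s_*$ to zero. By (8) and (10), this changes each entry of $|T|\mathcal Lv$ by $o(1)$. The same three formulas now give $|T|\mathcal L\tilde v\ge\tilde v$. Since $\tilde v$ is nonnegative and nonzero, the second claim follows. ∎

Letting $c$ approach $1$ from both sides yields the threshold.

**Theorem 2.** *For $h=\log N/N$,*

$$
\kappa_{\rm L}=\log\frac1h+\log\log\log\log\frac1h+\log(2\pi^2)+o(1).
$$

*For $\kappa\ge\kappa_{\rm L}$, equation (3) has no solution for some linear problem in* (L).

**Remark 1.** Dimension $n=3$ suffices for the counterexamples when $c>1$. In the proof of Theorem 1, use $\tilde v$ and only three sign patterns. All three are $+1$ for $j<0$. For $j\ge0$, they are $+1$, $(-1)^j$ and $-(-1)^j$.

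The first pattern gives (11) for $ih\ge1-s_*$. In each remaining row in the support of $\tilde v$, one of the other two patterns matches all signs except possibly those with $i\le j<0$. Those terms total $o(1)$.

### 3.2 Dissipative problems

Fix $c>0$ and let

$$
\kappa^2=\frac{8c\log\Lambda}{Jh\Lambda},\qquad\text{that is,}\qquad \frac{2\Lambda}{\pi^2}\ell_0^2=\frac{ch\log\Lambda}J. \tag{13}
$$

Then $\ell_0=h^{1/2+o(1)}$. We show that the critical value is $c=1$. For convergence, we regard (7) as a perturbation of the implicit midpoint rule, which is well known to be contractive on dissipative problems.

**Lemma 5.** *If $c<1$ and $N$ is large, the Gauss-Seidel type iteration converges for every problem in* (D).

*Proof.* All norms in this proof are Euclidean. Fix $\nu\ge1$ and put

$$
y_j=\sum_{k<j}\eta_k^{(\nu)},\qquad r=U^\top\eta^{(\nu)}-U\eta^{(\nu-1)}.
$$

By (7), $\delta_j^{(\nu)}=\frac12(y_j+y_{j+1})-r_j$.

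We can write $\eta_j^{(\nu)}=B_j\delta_j^{(\nu)}$, where $\|B_j\|\le\ell_j$ and $B_j+B_j^\top$ is negative semidefinite. If the two vectors are linearly dependent, take a nonpositive multiple of $I$. Otherwise take a scaled rotation in their plane, and zero on its orthogonal complement. It follows that

$$
(I-\tfrac12B_j)y_{j+1}=(I+\tfrac12B_j)y_j-B_jr_j.
$$

Both $(I-\frac12B_j)^{-1}$ and $(I-\frac12B_j)^{-1}(I+\frac12B_j)$ have norm at most $1$. Hence $\|y_{j+1}\|\le\|y_j\|+\ell_j\|r_j\|$. Summing from $y_{-N}=0$ and bounding $r$ entrywise, we obtain

$$
Z^{(\nu)}\le(I+K\mathcal L)\big(|U|^\top\mathcal LZ^{(\nu)}+|U|\mathcal LZ^{(\nu-1)}\big).
$$

By Lemma 2, it suffices to find $v>0$ and $q<1$ with $(I+K\mathcal L)\Gamma\mathcal Lv\le qv$.

Fix $c'\in(c,1)$ and let

$$
v(s)=\exp\Big(\frac{c'\log\Lambda}J\int_{-\infty}^s\alpha^2\Big).
$$

Then $1\le v\le\Lambda^{c'}$ and $(\alpha v)'=O(\Lambda^{c'}\log\Lambda)$.

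Consider $(\Gamma\mathcal Lv)_j=\ell_0\sum_k\Gamma_{jk}\alpha_kv_k$. The entries $\Gamma_{jk}$ with $|k-j|\le1/h$ total at most $2\Lambda/\pi^2+O(1)$, and over this range $\sum_k\Gamma_{jk}|k-j|h=O(1)$. The other entries total $O(\log(Nh))=O(\log\Lambda)$. Therefore

$$
(\Gamma\mathcal Lv)_j\le\ell_0\Big\{\frac{2\Lambda}{\pi^2}\alpha_jv_j+O(\Lambda^{c'}\log\Lambda)\Big\}=o(1).
$$

Multiplying by $\ell_j$ and using (13) gives

$$
\ell_j(\Gamma\mathcal Lv)_j\le\frac c{c'}hv'(jh)+h\alpha_j\,O(\Lambda^{c'-1}\log^2\Lambda).
$$

Now apply $K$. The last term contributes $o(1)$, because $c'<1$ and $\sum_jh\alpha_j=O(1)$. The first term gives a Riemann sum of $v'$. Its error is $o(1)$, because $v'$ has total variation $O(\Lambda^{c'}\log^2\Lambda)$. Hence

$$
((I+K\mathcal L)\Gamma\mathcal Lv)_i\le\frac c{c'}(v_i-1)+o(1)\le\frac c{c'}v_i .
$$

We can take $q=c/c'$. ∎

**Lemma 6.** *If $c>1$ and $N$ is large, the Gauss-Seidel type iterates have period two for some complex scalar equation $x'=\lambda(t)x+g(t)$ with $\operatorname{Re}\lambda(t)\le0$ and $|\lambda(t)|\le L$.*

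*Proof.* Choose $\varepsilon>0$ and a smooth compactly supported function $\psi$, both independent of $N$, such that

$$
0\le\psi\le(1-\varepsilon)\alpha,\qquad c_1:=\frac cJ\int\psi^2>1 .
$$

Fix $1<c_3<c_2<c_1$ and define

$$
\theta(s)=\frac{\int_{-\infty}^s\psi^2}{\int\psi^2},\qquad v=\Lambda^{c_2\theta},\qquad u=\psi\,(v-1+h^{3/4}).
$$

By (13),

$$
p_j:=hv'(jh)=\frac{c_2}{c_1}\,\frac{2\Lambda}{\pi^2}\,\ell_0^2\psi_j^2v_j. \tag{14}
$$

We apply Lemma 3 with $z=-1$ and $\eta=p+\mathrm i\ell_0Pu$. Then

$$
\delta=(K-U-U^\top)\eta=y-\mathrm i\ell_0Pq,
$$

where $y=(K-U-U^\top)p$ and $q=\Gamma u-PKPu$.

The first two derivatives of $u$ and $v$ are supported in a fixed interval and bounded by a fixed power of $\Lambda$. The vector $Kp$ consists of trapezoidal sums of $v'$. So (5) and Lemma 1(iii) give, for large $N$,

$$
|y_j-(v_j-1)|\le h^{3/4},\qquad q_j=(\Gamma u)_j+o(1). \tag{15}
$$

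We claim that whenever $\psi_j>0$,

$$
q_j\ge1,\qquad p_j\le\ell_0^2\psi_jq_j. \tag{16}
$$

There is a fixed closed interval of positive length on which $\psi>0$ and $\theta\ge c_3/c_2$. The number of grid points in it is of order $1/h$, and each lies within $O(1/h)$ indices of $j$. Since $u\ge0$, Lemma 1(i) gives $(\Gamma u)_j\ge c_4\Lambda^{c_3}$ for a constant $c_4>0$. This proves the first part of (16). By (14), it also proves the second part if $\psi_jv_j\le\Lambda^{(c_3-1)/2}$.

Suppose instead that $\psi_jv_j>\Lambda^{(c_3-1)/2}$. Then $v_j\to\infty$ uniformly, so $u_j=(1+o(1))\psi_jv_j$. Keep only the terms of $(\Gamma u)_j$ with $|k-j|\le h^{-1}\Lambda^{-c_2-1}$. Since $u'=O(\Lambda^{c_2}\log\Lambda)$, replacing $u_k$ by $u_j$ in these terms changes their sum by $o(1)$. By (5),

$$
q_j\ge(1+o(1))\frac{2\Lambda}{\pi^2}\psi_jv_j .
$$

As $c_2<c_1$, this completes the proof of (16).

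For $\psi_j>0$, (15) and (16) imply

$$
\operatorname{Re}(\bar\eta_j\delta_j)=p_jy_j-\ell_0^2u_jq_j\le(v_j-1+h^{3/4})(p_j-\ell_0^2\psi_jq_j)\le0
$$

and

$$
|\eta_j|\le\ell_0\psi_j\sqrt{\ell_0^2q_j^2+(v_j-1+h^{3/4})^2}\le(1-\varepsilon)\ell_j(|\delta_j|+2h^{3/4})\le\ell_j|\delta_j|.
$$

The last step uses $|\delta_j|\ge\ell_0q_j\ge h^{1/2+o(1)}$.

Thus $A_j=\eta_j/(\omega_j\delta_j)$ satisfies $\operatorname{Re}A_j\le0$ and $|A_j|\le L$. If $\psi_j=0$, then $\eta_j=0$, and we take $A_j=0$. Lemma 3 now gives the required equation. ∎

Together, Lemmas 5 and 6 determine the second threshold.

**Theorem 3.** *For $h=\log N/N$,*

$$
\kappa_{\rm D}=(1+o(1))\sqrt{\frac8J}\;\frac{\sqrt{N\log\log N}}{\log N}.
$$

*The same formula holds if* (D) *is restricted to linear problems with $n=2$.*

### 3.3 Cocoercive problems

Let $f$ belong to (C). Then $\langle\eta_j^{(\nu)},\delta_j^{(\nu)}\rangle\le-\|\eta_j^{(\nu)}\|_2^2/\ell_0$. Sum over $j$, insert (7), and use Lemma 1(ii) and (5). The result is

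$$
\frac1{\ell_0}\|\eta^{(\nu)}\|_2^2\le\bar\gamma\|\eta^{(\nu)}\|_2^2+\bar\gamma\|\eta^{(\nu)}\|_2\|\eta^{(\nu-1)}\|_2 .
$$

Hence

$$
(1-\beta)\|\eta^{(\nu)}\|_2\le\beta\|\eta^{(\nu-1)}\|_2. \tag{17}
$$

By (7), the iteration converges if $\beta<1/2$.

To see that this condition is asymptotically necessary, consider the scalar equation $x'=-Lx+g(t)$. Here $\delta^{(\nu)}=G^\nu\delta^{(0)}$, where

$$
G=-\{I+(K-U^\top)\mathcal L\}^{-1}U\mathcal L.
$$

Put $S=\operatorname{diag}(\alpha_j^{1/2})$, $H=S\Gamma S$ and $R=SPKPS$. The matrix in braces has determinant $1$, so a diagonal similarity gives

$$
\det(I+G)=\det\{I+(K-U-U^\top)\mathcal L\}=\ell_0^{2N+1}\det(\ell_0^{-1}I-H+R). \tag{18}
$$

The norm of $R$ is much larger than that of $H$. However, $R$ almost annihilates the leading eigenvector of $H$, as the next lemma shows. Its proof is given in Section 4.

**Lemma 7.** *Let $\lambda_1>\lambda_2$ be the two largest eigenvalues of $H$, and let $v$ be its unit Perron vector. Then $\lambda_1=(2+o(1))\Lambda/\pi^2$. For large $N$,*

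$$
\lambda_1-\lambda_2\ge h^{1/9},\qquad \|Rv\|_2\le h^{3/4},\qquad\|R^\top v\|_2\le h^{3/4}.
$$

Define

$$
\kappa^*=\frac4{\pi h(\lambda_1-h^{1/5})}=\frac{2\pi+o(1)}{h\Lambda},
$$

and suppose that $\kappa^*\le\kappa\le(1+h^{1/4})\kappa^*$. For large $N$, this implies

$$
\lambda_1-2h^{1/5}\le\ell_0^{-1}\le\lambda_1-h^{1/5}.
$$

Partition $\ell_0^{-1}I-H+R$ according to $\operatorname{span}(v)\oplus v^\perp$. By Lemma 1(ii), $R+R^\top$ is positive semidefinite. So the symmetric part of the block on $v^\perp$ has eigenvalues at least $h^{1/9}-2h^{1/5}\ge h^{1/5}$. This block therefore has positive determinant, and its inverse has norm at most $h^{-1/5}$. Its scalar Schur complement is at most

$$
-h^{1/5}+h^{3/4}+h^{3/2-1/5}<0.
$$

Thus (18) is negative, and $G$ has a real eigenvalue less than $-1$.

Finally,

$$
\delta^{(0)}=\{I+(K-U^\top)\mathcal L\}^{-1}W\,(g(t_j)-Lx_a)_j
$$

is a bijective affine function of the sample values of $g$. The sequence $G^\nu\delta^{(0)}$ is unbounded unless $\delta^{(0)}$ is orthogonal to a fixed left eigenvector for that eigenvalue. We have proved the following theorem.

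**Theorem 4.** *Let $h=\log N/N$.*

(i) *If $f$ belongs to* (C) *and $\beta<1/2$, the Gauss-Seidel type iteration converges with factor at most $\beta/(1-\beta)$.*

(ii) *Let $N$ be large and $\kappa^*\le\kappa\le(1+h^{1/4})\kappa^*$. For each $x_a$, the iterates for $x'=-Lx+g(t)$ are unbounded unless $(g(t_j))_j$ lies in a certain affine hyperplane.*

*Consequently, $\kappa_{\rm C}=(2\pi+o(1))N/\log^2N$. The same formula holds for the subclass of convex gradient flows.*

### 3.4 Barriers for all explicit sweeps

We now allow any $Q$ in (4). It may depend on $N$, $L$ and the interval, but not otherwise on $f$. In part (ii) below, each sample point introduces a new orthogonal direction, in the spirit of the lower bounds of Nemirovsky and Yudin [11].

**Theorem 5.** *Let $h=\log N/N$ and fix $c>1$. For all sufficiently large $N$ and every real strictly lower triangular $Q$, the sweep (4) fails to converge*

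(i) *for some problem in* (L), *if $\kappa\ge\kappa_{\rm L}$;*

(ii) *for some problem in* (D), *if $\kappa\ge(8/\pi)\sqrt{cN/J}$;*

(iii) *for some problem in* (C), *if $\kappa\ge8/(\pi h)$.*

*In* (ii), *the problem can be linear with a skew-Hermitian coefficient matrix.*

*Proof.* Part (i) follows from Theorem 1, since (3) may have no solution.

For (iii), apply Lemma 3 with $n=1$, $z=-1$, $\eta_0=1$ and all other $\eta_j=0$. Then $\delta_0=-1/2$. We can take $A_0=-2/\omega_0\in[-L,0]$ and all other $A_j=0$.

For (ii), we may assume $\kappa^2=64cN/(\pi^2J)$. Put $m_j=\ell_j^2/2$. Then $m_j=O(h\Lambda)$ and $\sum_jm_j=(2c+o(1))\log N$. Fix $\tau\in(1/c,1)$ and let $v_i=\prod_{j<i}(1+\tau m_j)$. We claim that

$$
\sum_jT_{ij}^2m_jv_j\ge v_i\quad\text{for all }i. \tag{19}
$$

Since $T_{ij}^2\ge1-2\gamma_{i-j}$ for $j<i$, the sum is at least $(v_i-1)/\tau-O(h\Lambda^2)v_i$. This proves (19) when $v_i\ge2/(1-\tau)$. For the remaining rows, use $|T_{ij}|\ge\gamma_{2N}$. The sum is then at least

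$$
\gamma_{2N}^2(v_{N+1}-1)/\tau=N^{2c\tau-2+o(1)}\to\infty .
$$

This proves (19).

Let $(e_j)$ be an orthonormal basis of $\mathbb C^{2N+1}$, and put

$$
\eta_j=\ell_j\sqrt{v_j}\,e_j,\qquad \delta=(Q+\mathrm i(T-Q))\eta .
$$

Whatever $Q$ is, $Q_{ij}^2+(T_{ij}-Q_{ij})^2\ge T_{ij}^2/2$. So (19) gives $\|\delta_j\|_2^2\ge v_j$, that is, $\|\eta_j\|_2\le\ell_j\|\delta_j\|_2$.

Moreover, $(\mathrm i\eta_j)^*\delta_j=\frac12\|\eta_j\|_2^2$ is real. Hence some Hermitian unitary matrix $H_j$, either a Householder reflection or the identity, maps $\delta_j/\|\delta_j\|_2$ to $\mathrm i\eta_j/\|\eta_j\|_2$. The matrix

$$
A_j=-\mathrm i\,\frac{\|\eta_j\|_2}{\omega_j\|\delta_j\|_2}H_j
$$

is skew-Hermitian, has norm at most $L$, and satisfies $\eta_j=\omega_jA_j\delta_j$. Apply Lemma 3 with $z=\mathrm i$. ∎

### 3.5 Intuitive explanation for the three scales

The following picture is not used in the proofs. The weights of future function values alternate in sign and decay only like $1/d$. An alternating perturbation near $t=b$ therefore returns to $t=a$ without cancellation.

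In class (L), this return reduces the perturbation by a factor of about $h$, while the forward sweep amplifies it by $e^\kappa$. The threshold is where these two effects balance.

In class (D), the differential equation does not amplify perturbations, but the lag between two sweeps does. The amplification is about $\exp(J\kappa^2h\Lambda/8)$, and the effective return factor is about $1/\Lambda$.

In class (C), only a local instability remains. It appears in the middle of the interval, where the grid is coarsest, when $2\ell_0\Lambda/\pi^2$ reaches $1$.

## 4 Proof of Lemma 7

**The leading eigenvalue.** By (5), $\lambda_1\le2\bar\gamma=(2+o(1))\Lambda/\pi^2$. For the converse, take the indicator vector of $|j|\le1/(h\Lambda)$, and let $m_0$ be the number of its nonzero entries. Its Rayleigh quotient is at least

$$
2\alpha(1/\Lambda)\sum_{d=1}^{m_0}\Big(1-\frac d{m_0}\Big)\gamma_d=(2+o(1))\frac\Lambda{\pi^2}.
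$$

**Smoothness of the eigenvector.** Let $m=\lceil h^{-9/10}\rceil$. Regard the entries of the Toeplitz matrix $\Gamma$ as a sequence on $\mathbb Z$, and split this sequence as $k^{(1)}+k^{(2)}$ with $k_d^{(2)}=\gamma_{\max(|d|,m)}$. By Lemma 1(i) and (5), for large $N$,

$$
\|k^{(1)}\|_1\le0.95\lambda_1,\qquad \|k^{(2)}\|_2=O(m^{-1/2}).
$$

Monotonicity and convexity of $(\gamma_d)$ give

$$
\|\Delta k^{(2)}\|_1=2\gamma_m=O(m^{-1}),\qquad \|\Delta^2k^{(2)}\|_1=4(\gamma_m-\gamma_{m+1})=O(m^{-2}).
$$

Extend $w=Sv$ and $(\alpha_j)$ by zero outside $[-N,N]$. Then $\|w\|_2\le1$. Since $\alpha(Nh)$ is exponentially small in $N$,

$$
\|\Delta\alpha\|_\infty=O(h),\qquad\|\Delta\alpha\|_2=O(h^{1/2}),\qquad\|\Delta^2\alpha\|_2=O(h^{3/2}).
$$

Put $y=(k^{(1)}+k^{(2)})*w$. The eigenvalue equation says that $\lambda_1w_j=\alpha_jy_j$ for all $j\in\mathbb Z$. Young's inequality and the product rule for $\Delta$ give

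$$
\begin{aligned}
\|y\|_\infty&\le0.95\|y\|_\infty+O(m^{-1/2}),\\
\|\Delta y\|_2&\le0.95\big(\|\Delta y\|_2+\|\Delta\alpha\|_2\|y\|_\infty\big)+O(m^{-1}),\\
\|\Delta^2y\|_2&\le0.95\big(\|\Delta^2y\|_2+2\|\Delta\alpha\|_\infty\|\Delta y\|_2+\|\Delta^2\alpha\|_2\|y\|_\infty\big)+O(m^{-2}).
\end{aligned}
$$

Using $h=O(1/m)$, we obtain in turn

$$
\|y\|_\infty=O(m^{-1/2}),\qquad\|\Delta y\|_2=O(m^{-1}),\qquad\|\Delta^2y\|_2=O(m^{-2}).
$$

The same product rule then gives $\|\Delta^2w\|_2=O(m^{-2})$. By Lemma 1(iii),

$$
\|Rv\|_2\le\sqrt{2N+1}\,\|KPw\|_\infty\le(2N+3)\|\Delta^2w\|_2=O(Nm^{-2}).
$$

Since $Nm^{-2}=h^{4/5+o(1)}$, this is at most $h^{3/4}$ for large $N$. The estimate for $R^\top v$ is identical.

**The spectral gap.** We use a Doeblin type lower bound on the entries of $H$. Since $\lambda_1v_j=\alpha_j^{1/2}y_j$,

$$
H_{ij}\ge\gamma_{2N}(\alpha_i\alpha_j)^{1/2}\ge\mu v_iv_j,\qquad \mu=\frac{\gamma_{2N}\lambda_1^2}{\|y\|_\infty^2}.
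$$

The bound on $\|y\|_\infty$ shows that $\mu\ge h^{1/10+o(1)}\ge h^{1/9}$.

Let $x$ be a unit vector orthogonal to $v$, and put $\xi_j=x_j/v_j$. Then

$$
x^\top(\lambda_1I-H)x=\frac12\sum_{i,j}H_{ij}v_iv_j(\xi_i-\xi_j)^2\ge\frac\mu2\sum_{i,j}v_i^2v_j^2(\xi_i-\xi_j)^2=\mu .
$$

Hence $\lambda_1-\lambda_2\ge h^{1/9}$. ∎

## 5 Examples

**Example 1.** Every scalar equation whose right-hand side is nonincreasing and $L$-Lipschitz in $x$ belongs to (C). For $N=64$, the value used for illustration in [6], we have $\beta\simeq0.0558\kappa$. The bound (2) is below $1$ only up to $\kappa\simeq1.9$. Theorem 4(i) guarantees convergence for all $\kappa\le8.9$.

**Example 2.** Consider the semidiscrete heat equation of [6, Example 2], with a source term:

$$
x'=Ax+g(t),\qquad A=\operatorname{tridiag}(1,-2,1)\in\mathbb R^{n\times n}.
$$

It belongs to (C) with $L=4$. Fix $\varepsilon>0$ and let $N$ be large. By Theorem 4(i), the iteration converges for every $n$, $x_a$ and $g$ if

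$$
b-a\le(1-\varepsilon)\frac{\pi N}{2\log^2N}.
$$

Conversely, suppose that

$$
n\ge b-a\ge(1+\varepsilon)\frac{\pi N}{2\log^2N}.
$$

The eigenvalues of $-(b-a)A$ are $2(b-a)\{1-\cos(k\pi/(n+1))\}$ for $k=1,\dots,n$. They divide $[0,4(b-a)]$ into gaps of length at most $2\pi$. The interval $[\kappa^*,(1+h^{1/4})\kappa^*]$ lies inside this range, and its length tends to infinity. So it contains one of these eigenvalues.

Diagonalizing $A$ and applying Theorem 4(ii), we find that the iterates are unbounded for almost every choice of the sample values of $g$. Thus the forced heat equation asymptotically attains the threshold of the whole class (C).

## 6 Conclusion

For $h=\log N/N$, we have found the worst-case range of $L(b-a)$ in which the Gauss-Seidel type iteration converges, with sharp constants, for three classes of problems. The logarithmic restriction in [6] is unavoidable under a Lipschitz condition alone, because it is also the limit of solvability of the collocation equations. For dissipative and cocoercive problems, the limits are $N^{1/2}$ and $N$, respectively, up to logarithmic factors. No explicit sweep of the form (4) improves these exponents.

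The results concern the solution of the discrete equations and do not estimate the discretization error. For classes (D) and (C), it remains open how much of the logarithmic gap to Theorem 5 can be gained by a better choice of $Q$.

## Appendix: Proof of Lemma 1

We use the following representation, derived in [6, proof of Lemma 7]:

$$
\frac\pi2-\operatorname{Si}(x)=\int_0^\infty\frac{s\sin x+\cos x}{1+s^2}e^{-xs}\,ds\qquad(x>0).
$$

It also holds at $x=0$. Setting $x=\pi d$ gives

$$
\frac12-\frac1\pi\operatorname{Si}(\pi d)=(-1)^d\gamma_d,\qquad\gamma_d=\int_0^\infty\frac{e^{-ds}}{\pi^2+s^2}\,ds.
$$

Positivity, monotonicity, convexity and $\gamma_0=1/2$ follow at once. The inequalities in (i) follow from

$$
\pi^{-2}-\pi^{-4}s^2\le(\pi^2+s^2)^{-1}\le\pi^{-2},\qquad 1-e^{-s}\le s,\qquad \pi^{-2}-2\pi^{-4}>\frac1{13}.
$$

Since $\operatorname{Si}$ is odd, $T_{ij}+T_{ji}=1$. This gives $T-U=K-U^\top$. All entries of $K+K^\top$ equal $1$, which proves (ii).

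For (iii), summation by parts gives

$$
(-1)^i(KPu)_i=\frac12\sum_{j\le i}(-1)^{i-j}(\Delta u)_j=\frac12\sum_{k\ge0}(\Delta^2u)_{i-2k}.
$$

This proves the bound for $K$. Reversing the order of the indices proves it for $K^\top$. ∎
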